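# Quiet planting of exact solutions in random $K$-SAT up to the satisfiability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $K\ge3$ and every fixed clause density below the satisfiability threshold, we construct a generator that outputs a $K$-SAT formula and one of its solutions in expected linear time. The law of the formula has bounded $\chi^2$-divergence from the random ensemble. Every property that holds with high probability for random formulas therefore holds with high probability for the planted ones. In particular, if polynomial-time algorithms solve random $K$-SAT with vanishing probability at some such density, then one-way functions exist. The constants depend on $K$ and on the density and are very large, and the planted solution is not claimed to be uniform. The construction replaces reweighting by a message-passing protocol that is causal at each node, although not globally.

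## 1. Motivation

A random $K$-SAT formula has $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ independent clauses, each a uniformly random ordered $K$-tuple of literals on distinct variables. We write $P_N$ for its law, and $\alpha_s=\alpha_s(K)$ for the supremum of the densities at which it is satisfiable with high probability. Above $\alpha_s$ it is unsatisfiable with high probability [5, 10, 13]. Formulas just below $\alpha_s$ are standard benchmarks, because they have solutions that nobody knows how to find. For the same reason, it is unclear how to produce such a formula together with a solution.

Planting chooses the solution first and the clauses afterwards. It is called *quiet* when the formula still looks random. Earlier work falls into three groups.

- Reweighted planting draws each formula with probability proportional to a partition function, and is quiet as long as that function stays close to its mean [1, 17]. Krzakala, Mézard and Zdeborová [16] identified suitable weights for $K$-SAT and predicted quietness up to a condensation density. For their power-law weights this density is $2.991$ for $K=3$ and $8.40$ for $K=4$, against $\alpha_s\approx4.27$ and $9.93$. Contiguity below condensation was proved for a class of symmetric models in [7].
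- Close to $\alpha_s$, planted measures on richer colourings serve as tools for locating the threshold [10, 24]. To our knowledge these works do not provide a generator.
- Other constructions ask only that the planting resist certain families of algorithms [3, 4, 11].

We show that quiet planting is possible in the whole satisfiable phase, for every $K\ge3$.

**Theorem 1.** *Let $K\ge3$ and $0<\alpha<\alpha_s(K)$. There are a constant $C=C(K,\alpha)$ and a randomized algorithm with the following properties for all large $N$. The algorithm runs in expected time at most $CN$ and outputs a formula $\Phi$ together with an assignment satisfying every clause of $\Phi$. The law $Q_N$ of $\Phi$ obeys*
$$\sum_\Phi \frac{Q_N(\Phi)^2}{P_N(\Phi)}\le C .$$
*In particular, $Q_N(\mathcal E)\le\sqrt{C\,P_N(\mathcal E)}$ for every set $\mathcal E$ of formulas.*

Time counts operations on $O(\log N)$-bit words, including drawing uniform integers. The algorithm uses a finite table that depends on $K$ and $\alpha$ but not on $N$.

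By the theorem, no test, efficient or not, distinguishes the two ensembles with vanishing error. We do not prove the converse contiguity, nor that the total variation distance tends to zero.

The proof has four parts.

- Section 2 defines *protocols*, in which each node talks to its neighbours in an order of its own. Every rational protocol gives a quiet planted ensemble, with no threshold condition to check.
- Section 3 builds an approximate protocol with few violated clauses. It comes from the Mézard–Parisi cavity equations [20], with the levels of the hierarchy shifted from one neighbour to the next. The shift plays the role of spatial coupling [14].
- Section 4 moves all errors to the first round of messages, when a clause can still react to them.
- Section 5 repairs these errors exactly and describes the generator.

## 2. Protocols and their planted ensembles

### 2.1 Local causality

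An edge joins a *port* of a variable node to a port of a constraint node. Its two ends take turns sending a fixed number of messages. Each message comes from a finite set, which may depend on the earlier messages. The complete record $\omega$ is the *colour* of the edge.

A *kernel* for one end specifies the law of each of its messages given the earlier messages on the edge. We identify it with the product of these conditional probabilities, which is a function of $\omega$. In this form kernels make up a convex polytope [15]: the weight of a history splits among the next messages of that end, and is unchanged by messages of the other end. If $A$ is a kernel for the variable end and $B$ is one for the constraint end, then $\lambda=AB$ is a law on colours. Every law on colours factors in this way.

A *node* has a fixed total order on the messages at all its ports, compatible with the order on each edge. It also has a randomized rule producing each outgoing message from its past. A variable node *plays against* $B$ if each incoming message is drawn from $B$, given the history of its own port. Let $\mu$ be the resulting law of its tuple of colours. The marginal on port $i$ is $\mu_i=A_iB$, where the kernel $A_i$, called the *response*, is polynomial in $B$. The same definitions apply to constraint nodes.

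A *protocol* consists of:

- one variable node, with $\Delta$ ports;
- finitely many kinds $a$ of constraint nodes, with $r_a$ ports and densities $w_a>0$, where $\sum_a r_aw_a=\Delta$;
- kernels $A,B$ such that $A$ is the average of the variable's responses to $B$, and $B$ is the average, with weights $w_a/\Delta$, of the constraint nodes' responses to $A$.

On a graph with cycles the local orders need not extend to a global one. A protocol is therefore a consistency condition, rather like Deutsch's for closed timelike curves [8]. It is not an algorithm that can be run on a given formula.

Write $D(\cdot\|\cdot)$ for relative entropy. For a law $b$ on colours, the chain rule gives
$$D(b\|\lambda)=F(b)+G(b),\tag{1}$$
where $F$ collects the terms for messages of the variable end and $G$ those of the constraint end. Both are convex in $b$. This splitting is the one used for directed information [19].

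**Lemma 2.** *Let $\mu$ be the law of a variable node playing against $B$. Then $D(\rho\|\mu)\ge\sum_iG(\rho_i)$ for every law $\rho$ on tuples of colours. For a constraint node playing against $A$, the same holds with $F$.*

*Proof.* Apply the chain rule in the order of the node, and drop the terms of outgoing messages. Under $\mu$, the conditional law of an incoming message depends only on the history of its port. By convexity, its term can only decrease when we stop conditioning on the other ports. ∎

### 2.2 Every rational protocol is quiet

Suppose that all probabilities and densities in a protocol are rational. Let $n$ be a multiple of a suitable common denominator $n_0$, and put $T=\Delta n$. Take $n$ variable nodes and $w_an$ nodes of kind $a$.

Within each kind, distribute tuples of colours uniformly at random, in exactly the proportions given by the law of that node. Each colour $\omega$ then appears on $T\lambda(\omega)$ ports on each side. Join the two sides by a uniformly random colour-preserving bijection $\pi$. This is the *planted matching*, and it can be sampled in linear time.

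**Proposition 3.** *Fix a rational protocol and $\theta'>0$. Mark the constraint ports moved by $\lfloor\theta'T\rfloor$ independent uniform transpositions. Observe the marks and the partners of the unmarked constraint ports. The $\chi^2$-divergence of this observation under the planted matching from the same observation under a uniform matching is bounded in $n$.*

*Proof.* Identify matchings with the symmetric group $S_T$, and let $L$ be the density of the planted law. Norms are taken in $L^2(S_T)$.

*Step 1: a polynomial bound.* Let $X,Y$ be the colourings of the two sides, and let $X',Y'$ be independent copies. Let $\mathcal C(\xi)$ count the colourings of $T$ points with empirical law $\xi$. Then $L(\pi)=\mathcal C(\lambda)\,\mathbb P(Y\circ\pi=X)$, so
$$\|L\|^2=\sum_\xi\frac{\mathcal C(\lambda)^2}{\mathcal C(\xi)}\,\mathbb P\big((X,X')\text{ has type }\xi\big)\,\mathbb P\big((Y,Y')\text{ has type }\xi\big).$$
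Both marginals of $\xi$ equal $\lambda$, so the ratio is at most $n^{O(1)}e^{TD(\xi\|\lambda\otimes\lambda)}$.

Two independent copies of a node form a node playing against the product kernel. Let $F,G$ refer to this doubled protocol. Our colourings are independent samples from the node laws, conditioned on an event of probability $n^{-O(1)}$. By the method of types, Lemma 2 and convexity, the two probabilities are at most $n^{O(1)}e^{-TG(\xi)}$ and $n^{O(1)}e^{-TF(\xi)}$. The exponents cancel by (1). Hence $\|L\|^2\le n^{c}$ for some integer $c$.

*Step 2: fixed degrees.* For a partition $\kappa$ of $T$, let $L_\kappa$ be the isotypic component of $L$, and put
$$W_d=\sum_{\kappa_1=T-d}\|L_\kappa\|^2 .$$
We show that $W_d$ is bounded in $n$ for each fixed $d$.

Let $x,y$ be $d$-tuples of distinct ports on the two sides. The pairs $(x_i,y_i)$ form a multigraph $H$ on the nodes they meet. Writing $(\cdot)_j$ for falling factorials,
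$$\mathbb P(\pi x=y)=\sum\frac{\prod_u(c_un)_{j_u}}{\prod_a(w_an)_{j_a}\prod_\omega(\lambda(\omega)T)_{j_\omega}}.\tag{2}$$
The sum is over colourings of the nodes of $H$ that agree along its edges. Here $u$ is a kind together with a tuple of colours, $c_u$ is its density, and variables count as a kind of density $1$. The $j$'s count the nodes and edges of $H$ of each sort. Therefore
$$L(x,y):=(T)_d\,\mathbb P(\pi x=y)=\sum\Big[\prod_{\text{nodes}}\mu\Big/\prod_{\text{edges}}\lambda\Big]\,\Gamma ,$$
where $\Gamma$ is a product of factors $\big((zn)_j/(zn)^j\big)^{\pm1}$ with constants $z>0$.

If $H$ is a forest, the bracket sums to one. Indeed, a leaf has marginal $A_iB$, say. Dividing by $\lambda=AB$ makes its neighbour play against $A_i$ instead of $A$ on that port. We can thus remove leaves one at a time, and each remaining node always plays against some kernels. These kernels vanish wherever $A$ or $B$ does, so no mass is lost.

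Put $L^\circ(x,y)=\sum_{I\subset[d]}(-1)^{d-|I|}L(x_I,y_I)$, and suppose $H$ has $f$ tree components. The coefficient of $n^{-l}$ in $\Gamma$ is a polynomial of degree at most $2l$ in the counts $j$, and these counts are sums over the components of $H$. If $2l<f$, each resulting monomial omits some tree component. That component contributes the factor $\sum_I(-1)^{|I|}=0$. Hence $L^\circ=O(n^{-f/2})$.

If $H$ has $v$ nodes, then $f\ge v-d$, and its pattern occurs for a fraction $O(n^{v-2d})$ of the pairs $(x,y)$. So the mean square of $L^\circ$ is $O(n^{-d})$.

A representation with $\kappa_1=T-d$ has dimension at most $T^d$. It occurs among the functions of $d$ distinct points, and is orthogonal to those that ignore a coordinate. The matrices $\mathbb P(\pi x=y)$ and $L^\circ(x,y)/(T)_d$ thus have the same compression to it. Plancherel's formula gives $W_d\le T^d\cdot O(n^{-d})=O(1)$.

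*Step 3: uniformity in $d$.* We use the polynomial method of [6]. For independent planted matchings $\pi,\pi'$,
$$\|L_\kappa\|^2=\chi_\kappa(1)\,\mathbb E\chi_\kappa(\pi^{-1}\pi').$$
For $T\ge2d$ and fixed rows $\kappa_2,\kappa_3,\dots$, the character $\chi_\kappa$ is a polynomial in the cycle counts that does not depend on $T$. Its degree is at most $d$ when $i$-cycles have weight $i$ [18, §I.7].

The corresponding factorial moments of $\pi^{-1}\pi'$ are sums, over patterns, of a polynomial in $n$ times two probabilities of the form (2). So $W_d\prod_z(zn)_d^2$ is a polynomial in $n$, where $z$ runs over the finitely many constants in the denominator of (2). Since $W_d$ is bounded,
$$p_d(1/n):=W_d\prod_z\prod_{i<d}\Big(1-\frac{i}{zn}\Big)^2$$
is a polynomial in $1/n$ of degree $O(d)$.

Let $n_1=C_1n_0d^2$, where $C_1$ is a large integer. For $n\ge n_1$ the product lies in $[1/2,1]$. By Step 1, the polynomial $x^cp_d(x)$ is then bounded by $1$ at the points $x=1/n$. These points leave gaps of at most $n_0/n_1^2$ in $[0,1/n_1]$.

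By Markov's polynomial inequality, differentiation multiplies the supremum norm on this interval by at most $O(d^2n_1)$. For large $C_1$ it follows that $|x^cp_d(x)|\le2$ on the whole interval. Differentiating $c$ times and using Taylor's theorem at $0$ gives $|p_d|=O(d^{4c})$ there. For $n<n_1$ we have $W_d\le n^c$ directly. Thus $W_d=O(d^{4c})$ for all $n$ and all $d\ge1$.

*Step 4: the marks.* Given the transpositions $\tau_i$, the density of the observation is the average of $L$ over permutations of the marked ports. Its norm is at most that of $\prod_i\frac{1+\tau_i}2L$.

The normalized character of a transposition is at most $(\kappa_1-1)/(T-1)$ [9]. Each factor therefore multiplies the expected squared norm of a component with $\kappa_1=T-d$ by at most $1-d/2T$. For large $n$, the second moment of the density is at most $\sum_dW_de^{-\theta'd/3}=O(1)$. ∎

## 3. Shifted cavity equations

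### 3.1 Making room for short clauses

Fix $\alpha<\alpha_0<\alpha_1<\alpha_2<\alpha_s$ with $\alpha_0$ rational, and fix $\theta\in(0,1/2]$ with $\alpha_0\le(1-\theta)^2\alpha_1$. Let $1/\varepsilon$ be a large even integer, and put $\Delta=\varepsilon^{-6}$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, while those in $O_\varepsilon(\cdot)$ may.

A variable has $\Delta/2$ positive ports and $\Delta/2$ negative ports. We provide for clauses of length $r$ with densities
$$w_K=\alpha_1,\qquad w_r=2^{K+2}(\alpha_1+K)\,\varepsilon^{2(K-r)}\quad(1<r<K),\qquad w_1=\varepsilon^3 .$$
The remaining ports go to *stubs*. A stub is a one-port node that is always satisfied, and stubs have density $w_*=\Delta-\sum_rrw_r$.

**Lemma 4.** *Consider a formula on $N$ variables with $\mathrm{Poisson}(w_rN)$ clauses of each length $r$, all literals being independent and uniform. For large $N$, the expected minimum number of violated clauses is $O(\varepsilon^6)N$.*

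*Proof.* Set each variable that occurs in a unit clause so as to satisfy one such clause. This violates $O(\varepsilon^6)N$ unit clauses in expectation. Delete the literals of these variables from all other clauses. With high probability there remains a Poisson formula whose density of $K$-clauses is at most $\alpha_1$. Its density of $r$-clauses is at most $C'\varepsilon^{2(K-r)}$ for $0\le r<K$, with $C'=O(1)$.

Let $g$ be the fraction of literals that are false in every optimal assignment. A new random $r$-clause raises the minimum by one with probability $g^r$. By homogeneity,
$$\sum_{r<K}C'\varepsilon^{2(K-r)}g^r\le(\alpha_2-\alpha_1)g^K+O(\varepsilon^{2K}).$$
Lower the short densities linearly to zero while raising the density of $K$-clauses to $\alpha_2$. By this inequality the expected minimum falls by at most $O(\varepsilon^{2K})N$. At the end it is $o(N)$, because $\alpha_2<\alpha_s$. ∎

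### 3.2 Values and the interpolation bound

Consider a finite sequence of random events with a base law, exponents $m(t)\in[0,\Delta]$, and a final payoff $H\in[-\Delta,0]$. Define the *value* $X_t$ after event $t$ backwards, starting from $H$, by
$$X_{t-1}=\frac1{m(t)}\log\mathbb E\big[e^{m(t)X_t}\mid\text{past}\big].$$
When $m(t)=0$ this means the conditional expectation. The *tilted law* multiplies the conditional law of event $t$ by $e^{m(t)(X_t-X_{t-1})}$. We need three facts.

**(V1)** Consecutive events with equal exponents may be merged or reordered. Values add for payoffs that depend on independent families of events.

**(V2)** Under the tilted law, the conditional drift at an event with exponent $m$ is
$$d_t=\frac1m\int_0^m s\,\mathrm{Var}_s(X_t)\,ds\ge0,$$
where $\mathrm{Var}_s$ is the conditional variance under the tilt $e^{sX_t}$.

**(V3)** Changing every exponent by at most $\gamma$ changes every value by $O_\varepsilon(\gamma)$, whatever the number of events.

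The first two follow from the definition. For the third, $\partial X_0/\partial m(t)$ is the tilted mean of $d_t/m(t)$, which is $O_\varepsilon(1)$ times the mean of $\mathrm{Var}_{m(t)}(X_t)$. These means sum to at most $\Delta^2$, since $X_t+\Delta$ is a submartingale in $[0,\Delta]$.

Let $J$ be large, and put $\gamma=\Delta/(J-1)$ and $m_j=(j-1)\gamma$. Let $\mathcal Y_J=\{\text{false},\text{true}\}$. For $j<J$, let $\mathcal Y_j$ be a finite set of positive probability vectors on $\mathcal Y_{j+1}$. We choose it so dense that any law $g$ on $\mathcal Y_{j+1}$ can be *rounded* to a random $\hat g\in\mathcal Y_j$ with $g\le(1+\gamma^2)\hat g$. Using a partition of unity, we make the law of $\hat g$ continuous in $g$.

Given a law $p$ on $\mathcal Y_1$, a *$p$-literal* is the Markov chain $y_1\sim p$, $y_{j+1}\sim y_j$. Its truth value is $y_J$. The event $y_j$ has *level* $j$ and exponent $m_j$.

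Let $X^r$ be the value of a clause of $r$ independent $p$-literals, revealed level by level. Its payoff $H_r$ is $-1$ if all the literals are false, and $0$ otherwise.

Next take a variable with $\mathrm{Poisson}(rw_r/2)$ clauses of each length $r$ and each sign, whose other literals are independent $p$-literals. The payoff is minus the number of violated clauses under the better value of the variable. Let $X^{\rm P}$ be the value of this system, averaged over the Poisson numbers.

The following is the interpolation bound of [12, 22], in the form we need.

**Lemma 5.** *For all $J$ and $p$, we have $X^{\rm P}-\sum_r(r-1)w_rX^r\ge-O(\varepsilon^6)$.*

*Proof.* We use the zero-temperature version of Ruelle's cascade [23]. This is a tree whose root has level $1$. The children of a vertex of level $j-1$ are the points of a Poisson process of intensity $e^{-m_jx}dx$. The score of a leaf, at level $J$, is the sum of the points on its path. An *external* literal is a $p$-literal run down the tree, independently along different branches.

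If the points of such a process carry independent marks $Z$, then $\max(x+Z)$ has the law of $\max x+m_j^{-1}\log\mathbb Ee^{m_jZ}$. Apply this from the leaves upwards; the exponential moments are finite because $m_j<m_{j+1}$. It follows that adding a payoff that depends on external literals changes the expected maximal score by exactly its value.

Now take $N$ variables and $t\in[0,1]$. For each $r$ take Poisson numbers of three sorts of clauses:

- $r$ internal literals, with mean $tw_rN$;
- one internal and $r-1$ external literals, with mean $(1-t)rw_rN$;
- $r$ external literals, with mean $t(r-1)w_rN$.

Let $\psi(t)$ be the expected maximum, over leaves and assignments, of the score minus the number of violated clauses.

For $s\in[0,1]$, consider the set of configurations within $s$ of the maximum. Let $g_s$ and $g'_s$ be the probabilities that a fresh internal or external literal, respectively, is false throughout this set. A new clause lowers the maximum by the measure of those $s$ for which it is violated throughout the set. Hence
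$$\psi'(t)=-N\sum_rw_r\,\mathbb E\int_0^1\big(g_s^r-rg_s(g_s')^{r-1}+(r-1)(g_s')^r\big)\,ds\le0 .$$
Up to a common constant, $\psi(0)=NX^{\rm P}$. By Lemma 4, $\psi(1)\ge N\sum_r(r-1)w_rX^r-O(\varepsilon^6)N$. ∎

### 3.3 The fixed point

**Proposition 6.** *There is a finite set of colours, each carrying a truth value, with a law $\lambda=AB$ and the following objects:*

- *for each $a\in\{*,1,\dots,K\}$, the law $\mu_a$ of a constraint node playing against $A$, and a measure $M_a\le w_a\mu_a$;*
- *the law $\mu_V^0$ of a variable node playing against $B$;*
- *a law $\mu_V$ on $\Delta$-tuples of colours, with average marginal $\nu$.*

*They have these properties.*

1. *Under $\mu_V$, the truth values on the ports are those of the literals of one Boolean variable. For $1\le r\le K$, every tuple charged by $M_r$ contains a true colour.*
2. *$D(\mu_V\|\mu_V^0)\le\varepsilon^6$ and $\Delta\sum\nu\log^+(\nu/\lambda)\le\varepsilon^6$.*
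3. *The measure $M_\circ=\Delta\nu-\sum_{a,\ell}(M_a)_\ell$ is nonnegative, and $\sum_a(w_a-|M_a|)=O(\varepsilon^6)$.*

*Proof.* Throughout, $o(1)$ refers to $J\to\infty$ at fixed $\varepsilon$.

*Constraint nodes.* An $r$-clause receives $y_1^1,\dots,y_1^r,y_2^1,\dots,y_J^r$ in this order, under the tilted law for $H_r$. A stub does the same with one literal and payoff $0$.

On port $\ell$, the $j$th reply lists all events between $y_j^\ell$ and $y_{j+1}^\ell$, or all remaining events if $j=J$. The first reply also gives the kind, the position $\ell$, and the events before $y_1^\ell$. The truth value of the colour is $y_J^\ell$.

This defines $\mu_a$. Let $\lambda=AB$ be the mixture of all port marginals, with weights $w_a/\Delta$. Since $m_1=0$, the first messages are independent with law $p$. Before each later message, its port has been told the entire history. Hence these nodes play against $A$.

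*The variable node.* It works in $J$ rounds. In round $j$ it visits its ports in turn, sending $y_j$ and at once receiving the $j$th reply. Just before round $J$ it draws its Boolean value.

Its events are the contents of the replies and this value. Under the base law the value is uniform and the ports are independent. Each port has a given kind and position with probability $w_a/\Delta$, and its other literals are $p$-literals. Kinds have exponent $0$, events of level $j$ have exponent $m_j$, and the Boolean value has exponent $\Delta$. The payoff is minus the number of violated clauses. Let $X_t$ be the value process and $X^V=X_0$.

The *cavity system* for port $i$ omits the events and the payoff of that port. Let $X_t^{(i)}$ be its value process. The outputs on port $i$ are defined backwards. First, $y_J$ is the truth value of the port's literal. For $j<J$, take the conditional law of $y_{j+1}$ under the tilted cavity law, given the events before the $j$th reply on port $i$. Let $y_j$ be its rounding, made with fresh randomness.

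The cavity law of $y_1$, averaged over $i$, is a continuous function of $p$. By Brouwer's theorem we may choose $p$ equal to it.

Let $\mu_V$ be the law of the colours under the tilted law of the variable. Let $\mu^0_V$ use the same rules for the outputs and the Boolean value, but draw the replies from $B$.

*Comparing values.* Fix a port $i$, and let $X^c$ be the value process of the clause described by its colour. We claim that
$$R_t:=X_t-X_t^{(i)}=X^c+O_\varepsilon(\gamma)\tag{3}$$
before, during and after each reply on port $i$, once the level-one events of that clause are known. This holds for every outcome of the rounding.

By the recursion, $R_t$ is the value process for the payoff of port $i$ alone, when events off that port follow the tilted cavity law. The off-port events between replies $j-1$ and $j$ have exponents within $\gamma$ of $m_j$. By (V3) we may change these exponents to $m_j$, and by (V1) merge those events into one step.

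At the last reply the modified value equals $X^c$. Going backwards, events on port $i$ are treated identically in the two recursions. In a merged step, one recursion averages over the cavity law of $y_j$, and the other over its rounding $y_{j-1}$. This adds an error $O_\varepsilon(\gamma^2)$. There are $J=O_\varepsilon(1/\gamma)$ such steps, which proves (3).

*Comparing laws.* By (3), the conditional law of each event on a port is within a factor $e^{O_\varepsilon(\gamma)}$ of its law under $B$. Each event thus contributes $O_\varepsilon(\gamma^2)$ to the relative entropy, and $D(\mu_V\|\mu_V^0)=o(1)$.

Now consider an output $y_j$ with $j\ge2$, given everything up to the end of the previous reply on its port. By (3), its law is $g\,e^{\varphi+O_\varepsilon(\gamma)}$, where $g$ is its cavity law and $\varphi$ is $m_j$ times the increment of $X^c$. Its law under $A$ is $\hat g\,e^\varphi$, with $\hat g=y_{j-1}$.

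Since $g/\hat g\le1+\gamma^2$ and $\|g-\hat g\|_1\le2\gamma^2$, the $\chi^2$-divergence between these laws is $O_\varepsilon(\gamma^2)$. On a uniformly random port, $y_1$ has law $p\,e^{O_\varepsilon(\gamma)}$, by the choice of $p$. The chain rule and convexity give
$$D(\nu\|\lambda)=o(1).\tag{4}$$
With Pinsker's inequality, this proves property 2 for large $J$.

*Few clauses are violated.* For an event on a port, let $d_t$ and $d^c_t$ be its drifts at the variable and at the clause. By (3), the corresponding variances in (V2) satisfy
$$\mathrm{Var}_s\ge\mathrm{Var}_s^c-O_\varepsilon(\gamma)\sqrt{\mathrm{Var}_s^c}.$$
Hence $d_t\ge(1-O_\varepsilon(\sqrt\gamma))\,d_t^c-O_\varepsilon(\gamma^{3/2})$.

Let $S(\omega)\ge0$ be the sum of the $d_t^c$ over the replies in a colour $\omega$. Under $\lambda$, the conditional mean of the remaining sum never exceeds $1$, so $\mathbb E_\lambda S^2\le2$. By (4), $\mathbb E_\nu S\ge\mathbb E_\lambda S-o(1)$.

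Each event of an $r$-clause appears in the replies on $r-1$ of its ports. Therefore
$$\Delta\,\mathbb E_\lambda S=\sum_r(r-1)w_r\,(\mathbb E_{\mu_r}H_r-X^r).$$
The mean payoff of the variable is $\sum_rrw_r\mathbb E_{\mu_r}H_r+o(1)$, again by (4). A value is the mean payoff minus the mean total drift, and the drift at the Boolean value is nonnegative. So
$$X^V\le\sum_rw_r\,\mathbb E_{\mu_r}H_r+\sum_r(r-1)w_rX^r+o(1).\tag{5}$$

We also have $X^V\ge X^{\rm P}-O(1/\Delta)-o(1)$. To see this, note that round $j$ contains only levels $j$ and $j+1$. By (V1) and (V3), sorting all events by level, with the Boolean value last, costs $o(1)$. Maximizing over that value instead costs at most $(\log2)/\Delta$. Finally, the numbers of clauses can be coupled with Poisson numbers with expected discrepancy $O(1/\Delta)$, and each clause changes the value by at most $1$.

Together with (5) and Lemma 5, this gives
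$$\sum_rw_r\,\mu_r(\text{violated})=O(\varepsilon^6)+o(1).$$

*Trimming.* A colour records the kind, the position and the whole history of its constraint node. Set $M_a=0$ on violated tuples, and otherwise put
$$M_a(\omega_1,\dots,\omega_r)=\min\Big\{w_a\mu_a(\omega_1,\dots,\omega_r),\ \min_\ell\Delta\nu(\omega_\ell)\Big\}.$$
Then $M_\circ\ge0$. The mass removed is at most the violated mass plus $\Delta\|\nu-\lambda\|_1$. Properties 1 and 3 follow for large $J$. ∎

## 4. Moving the errors to the first round

Let $\Omega$ be the support of $\nu$. Regard $M_\circ$ as one more one-port kind, with $\mu_\circ=\lambda$. Its mass is $O(\varepsilon^6)$, and now
$$\sum_{a,\ell}(M_a)_\ell=\Delta\nu .\tag{6}$$

The nodes will agree on colours from $\Omega$ by exchanging beliefs. Choose a large integer $J'$, and then a larger integer $q$. A *list* is the empirical law of $q$ elements of $\Omega$. An edge now carries lists
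$$u_1,v_1,\dots,u_{J'},v_{J'},u_{J'+1}.$$
The $u$'s come from the variable, each list is supported inside the previous one, and the last is a point mass.

Every node keeps a law $\rho$ on tuples from $\Omega$. To send on port $i$, it draws $q$ independent samples from $\rho_i$ and sends their empirical law. When a list $b$ is sent or received on port $i$, it replaces $\rho(\omega)$ by $\rho(\omega)\,b(\omega_i)/\rho_i(\omega_i)$.

- The variable starts from $\rho=\mu_V$. In round $j$ it visits its ports in turn, sending $u_j$ and at once receiving $v_j$. At the end it draws a tuple from $\rho$ and sends its entries.
- An *ideal* node of kind $a$ begins by receiving first lists $u^1,\dots,u^r$. It starts from
$$\rho(\omega)=\frac{M_a(\omega)}{\Lambda_a}\prod_\ell\frac{u^\ell(\omega_\ell)}{\nu(\omega_\ell)},$$
where $\Lambda_a=\Lambda_a(u^1,\dots,u^r)$ is the normalizing constant. In round $j$ it visits its ports in turn, sending $v_j$ and at once receiving $u_{j+1}$.

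Supports only shrink. So the variable always ends with a consistent Boolean value, and an ideal clause with $\Lambda_r>0$ always ends with a true literal.

Call a kernel *fair* if each of its lists has conditional mean equal to the preceding list, or to $\nu$ in the case of $u_1$. Fair kernels form a compact convex set. Against a fair kernel, $\rho$ is a martingale, because at each reception $\rho_i$ equals the list just sent on that port.

Let $B'$ be fair. Then the variable's average response $A'$ is fair. Define
$$B''=\frac1\Delta\sum_{a,\ell}\mathbb E\big[\Lambda_a\,B_{a,\ell}\big].\tag{7}$$
Here $B_{a,\ell}$ is the response of the ideal node on port $\ell$, given the first lists, when it plays against $A'$. The expectation is over independent first lists on the other ports.

These lists have mean $\nu$. By (6), for each value of $u_1$, the total weight in (7) is $1$ and the first reply has mean $u_1$. Later replies are fair by the martingale property. Thus $B'\mapsto B''$ is a continuous map of fair kernels, and Brouwer's theorem gives a fixed point $B''=B'$.

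This is not yet a protocol. An actual node receives independent first lists, whereas (7) weights them by $\Lambda_a$. We show that these weights are nearly constant. Put $\phi(x)=x\log x-x+1$.

**Proposition 7.** *For suitable $J'$ and $q$, with independent first lists drawn from $A'$,*
$$\sum_{r=1}^Kw_r\,\mathbb E\,\phi(\Lambda_r/w_r)=O\big(\varepsilon^6\log(1/\varepsilon)\big).$$

*Proof.* Weight the ideal nodes by $\Lambda_a$. At the fixed point, both sides give the lists on a random port the same law $A'B'$, under which they form a martingale.

Put $h(b)=\mathbb E D(b\|\nu)$. This increases along the edge and is at most $\log|\Omega|$. So there is a $j$ with
$$h(v_j)-h(u_j)\le(\log|\Omega|)/J'.$$
Stop the variable after round $j$, and stop each ideal node once it has received all its lists $u_j$. Let
$$I=\mathbb E D(\rho\|\mu_V^0)+\sum_a\mathbb E\big[\Lambda_aD(\rho\|\mu_a)\big].$$

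On either side, the stopped marginal $\rho_i$ has conditional mean $u_j$, given the state when $u_j$ passed. Lemma 2, convexity and (1) give
$$I\ge\Delta\,\mathbb E\big[G(u_j)+F(u_j)\big]=\Delta\,\mathbb E D(u_j\|\lambda)\ge\Delta h(u_j).\tag{8}$$

We now compute $I$ from its increments. By (6), its initial value is
$$D(\mu_V\|\mu_V^0)+\sum_a\sum_\omega M_a\log\frac{M_a}{\mu_a}+\Delta h(u_1)-\sum_a\mathbb E\Lambda_a\log\Lambda_a .$$
An update by a list $b$ on port $i$ adds $\mathbb E D(b\|\rho_i)$. For the received lists, these terms telescope along the edge to $\Delta\big(h(v_j)-h(u_1)\big)$. A sent list adds at most $|\Omega|/q$, so the sent lists add at most $2\Delta J'|\Omega|/q$ in total.

For $a\ne\circ$, we have $\sum M_a\log(M_a/\mu_a)\le\mathbb E\Lambda_a\log w_a$. By Jensen's inequality and Proposition 6(2), the kind $\circ$ contributes at most $|M_\circ|\log(\Delta/|M_\circ|)+\varepsilon^6$. Comparing with (8), and taking $J'$ and then $q$ large, we obtain
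$$\sum_{a\ne\circ}\mathbb E\Lambda_a\log(\Lambda_a/w_a)=O\big(\varepsilon^6\log(1/\varepsilon)\big).$$
Finally, add $\sum_{a\neq\circ}(w_a-\mathbb E\Lambda_a)=O(\varepsilon^6)$, and drop the nonnegative term of the stubs. ∎

## 5. The planted ensemble

### 5.1 An exact protocol

Call a first list $u$ *good* if
$$\Lambda_1(u)\ge\varepsilon^3/2\qquad\text{and}\qquad\sum_{r=2}^Kw_r\,\mathbb P\big(\Lambda_r(u,u^2,\dots,u^r)<(1-\theta)w_r\big)\le\varepsilon^3/8 .$$
By Proposition 7 and Markov's inequality, a first list is bad with probability
$$\beta=O\big(\varepsilon^3\log(1/\varepsilon)\big).$$

The final protocol has stubs and clause nodes with $s=1,\dots,K$ ports. The clause nodes have densities $a_K=\alpha_0$ and $a_s=\varepsilon^{2(K-s)}$ for $s<K$. Stubs fill the remaining ports. Each edge begins with one extra message from the constraint end, either *ask* or *withdraw*.

The variable first reads all these messages. If one of them is *withdraw*, the variable is *absent*. It says so on every port, and only dummy symbols follow. Otherwise it acts as in Section 4.

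A clause node visits its ports in turn, sending the extra message and receiving either *absent* or a first list. It sends *withdraw* exactly when it has already received a list and the first such list was bad. Let $r$ be the number of lists it receives. There are three cases.

1. If $r=0$ or the first list is bad, the clause is *residual*. At most one of its variables is then present.
2. If the first list is good, $r\ge2$ and $\Lambda_r\ge(1-\theta)w_r$, it acts as an ideal $r$-clause.
3. Otherwise it acts as an ideal $1$-clause on the port of the first list.

Any other port that sent a list is *idle*, and so is the port of a stub. Idle ports are answered independently, using a kernel defined below. In cases 2 and 3 the clause always ends with a true literal.

We want the constraint side to reproduce the kernel $B^*$ that sends *withdraw* with probability $\varepsilon^2/\Delta$, and otherwise sends *ask* and follows $B'$. Against $B^*$, a variable that is asked replies *absent* with probability at most $\varepsilon^2$, and otherwise follows $A'$.

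For a given position among the lists, the density of clauses with $r$ lists is therefore at most
$$c_r=\sum_{s\ge r}a_s\binom sr\varepsilon^{2(s-r)}.$$
Our choices give $c_r\le(1-\theta)^2w_r$ for $r\ge2$, and $c_1=O(\varepsilon^4)\le\varepsilon^3/8$.

In case 2, the density is thus at most $(1-\theta)\Lambda_r$. In case 3, given the first list $u$, it is at most $\varepsilon^3/4\le(1-\theta)\Lambda_1(u)$. Comparing with (7), the total response $B^{\rm act}$ of the ports that are not idle satisfies
$$B^{\rm act}\le(1-\theta)B'\quad\text{pointwise}.\tag{9}$$

Now replace the transition probabilities of $B'$, of the variable and of the ideal nodes by nearby rational ones with the same zeros. Keep the division into the three cases unchanged. Both sides of (9), and $\beta$, are polynomials with nonnegative coefficients in these probabilities, so they change by factors arbitrarily close to $1$. Hence (9) persists with $\theta/2$ in place of $\theta$. Supports are unchanged, so non-residual clauses are still satisfied.

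Clauses send *withdraw* with density $O(\beta)<\varepsilon^2$. Let stubs send it with the rational probability that brings the total to exactly $\varepsilon^2$.

Define the idle kernel as $(1-\varepsilon^2/\Delta)B'-B^{\rm act}$, normalized separately for each first list. It is nonnegative by (9), and it satisfies the linear conditions defining a kernel. Its normalizing mass is exactly the probability that the port is asked and is then idle, given that list.

The average response of the constraint side is now exactly $B^*$. We have obtained a rational protocol.

### 5.2 The generator

Choose $\theta'>0$ with $\alpha_0(1-2K\theta')>\alpha$, and take $\varepsilon$ small enough. A *slot* is a position in a clause.

1. Draw a formula $\Psi$ with $M+\lceil\sqrt N\rceil$ clauses, in which each slot picks one of the $\Delta N$ ports independently and uniformly. Call a variable *heavy* if one of its ports is picked twice. Also declare heavy the first few other variables, so that the number $n$ of the rest is a multiple of $n_0$. Call a slot *blank* if it lies on a heavy variable.
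2. On the $n$ remaining variables, draw the planted matching of the protocol of Section 5.1, and the marks of Proposition 3.
3. For each clause of $\Psi$ with $s\ge1$ non-blank slots, take the next $s$-port clause node with no marked port. Redirect these slots to the partners of its ports.
4. Give each present variable the value determined by its colours. Use the absent and heavy variables to satisfy the residual clauses, as explained below. Clauses with $s=0$ count as residual.
5. Delete the clauses that repeat a variable, and output the first $M$ of the others, with the assignment.

If a step cannot be completed, start again.

*Proof of Theorem 1.* We first show that an attempt succeeds with high probability.

*Step 3 succeeds.* With high probability $n\ge(1-O(1/\Delta))N$, and for $s<K$ the formula $\Psi$ has $O(\Delta^{s-K})N$ clauses with $s$ non-blank slots. A fraction at most $2K\theta'+o(1)$ of each kind of node has a marked port. So there are enough nodes.

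*Step 4 succeeds.* A residual clause has at least $K-1\ge2$ slots on absent or heavy variables. Choose two of them, and view the clause as an edge between their variables. If no component of this multigraph has two cycles, the edges can be oriented so that no vertex is the head of two edges. We then set each head to satisfy its edge.

Condition on the colours, the marks, the positions of the blank slots, and the degrees of the heavy variables. The chosen slots fall into three classes: blank, *withdraw* followed by *absent*, and *ask* followed by *absent*. Within each class the destinations are uniformly permuted. With high probability the following estimates hold.

- There are $O(\varepsilon^3\log(1/\varepsilon))N$ residual clauses.
- The two absent classes contain $\Theta(\varepsilon^2N)$ and $\Theta(\Delta\varepsilon^2N)$ ports. Two random ports from prescribed absent classes share a variable with probability $O(1/(\varepsilon^2N))$.
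- There are $\Theta(N/\Delta)$ blank slots. A fraction $O(\varepsilon^2)$ of them lie in residual clauses, since step 3 selects nodes independently of their colours.
- A blank slot shares its variable with $O(1)$ others on average, because a variable of degree $d$ is heavy with probability $\Theta(\min\{1,d(d-1)/\Delta\})$. No degree exceeds $\log N$.

In particular, the chosen slots fill less than half of each class. The probability that several disjoint pairs of them each share a variable is therefore at most the product of the individual bounds, with a factor $4$ per pair. For a given slot, these bounds sum over the second slot to $O(\varepsilon\log(1/\varepsilon))\le1/2$.

A component with two cycles contains a sequence of $l$ distinct edges, with consecutive ones joined at a vertex, whose two outer ends both land on joining vertices. The expected number of such sequences is at most
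$$\sum_l O(N)\,2^{-l}\,O_\varepsilon\big(l\log N/N\big)^2=o(1).$$

*The law of the formula.* Given the heavy variables and the blank slots, the other slots of $\Psi$ form a uniform injection into the remaining ports. So if the matching in step 2 were uniform, step 3 would preserve the conditional law of $\Psi$ whenever it succeeds. Step 5 would then succeed with high probability, and would output a subprobability law bounded by $P_N$.

Steps 1, 3 and 5 use the matching only through the observation of Proposition 3. Hence step 5 also succeeds with high probability under the planted matching. By data processing, the subprobability law $Q'$ of the resulting formula satisfies $\sum Q'^2/P_N=O_\varepsilon(1)$.

Requiring that step 4 succeed only lowers $Q'$, and restarting multiplies it by $1+o(1)$. Each attempt takes linear time. ∎

## 6. Hard satisfiable benchmarks

Hard instances with a known solution were one of the aims of [4, 16]. Theorem 1 shows that knowing a solution need not make a random instance easier.

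**Corollary 8.** *Let $K\ge3$ and $0<\alpha<\alpha_s$. An algorithm that solves $\Phi\sim Q_N$ with probability $s$ solves $\Phi\sim P_N$ with probability at least $s^2/C$. If every randomized polynomial-time algorithm solves $\Phi\sim P_N$ with probability tending to zero, then one-way functions exist.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, cut off the generator after polynomially many steps, and consider the map from its random bits to the formula. A preimage yields a solution. By the first claim, every polynomial-time inverter succeeds with probability tending to zero. The map is thus weakly one-way, and Yao's amplification [25] applies. ∎

Geometric properties transfer as well. For $K\ge9$ there are satisfiable densities at which, with high probability, every cluster of solutions has frozen variables [2]. At these densities the generator produces, with high probability, a solution in a frozen cluster.

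## 7. Conclusions

We have obtained three results. (i) For every $K\ge3$ and every fixed $\alpha<\alpha_s$, an exact solution can be planted in expected linear time, with bounded $\chi^2$-divergence from random $K$-SAT. Condensation therefore limits reweighted planting, but not quiet planting itself. (ii) The planted matching of any rational protocol is quiet once a small random fraction of its edges is hidden. (iii) Average-case hardness of random $K$-SAT below $\alpha_s$, in the sense of Corollary 8, implies the existence of one-way functions.

Several questions remain. We have not shown that the total variation distance can be made to vanish, or that the planted assignment can be made a uniformly random solution. Our tables come from fixed-point theorems and are far too large for practical use. A small explicit protocol for $K=3$ near $\alpha=4.2$ would turn the theorem into a usable source of benchmarks.
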